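\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ER}{\mathit{ER}}
\newcommand{\RREV}{\mathit{RREV}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Characterization of\\ Insightful Mining Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Insightful mining, introduced by Zhang, Li, Li, Kong and Deng, is a block-hiding strategy for a mining pool that spies on its rivals. Their main theorem concerns the game in which $n$ pools, each with less than half of the mining power, choose between honest and insightful mining. It determines when it is a Nash equilibrium for no pool, the largest pool, or the two largest pools to be insightful. The original proof rests on a stationary distribution and on inequalities between rational functions of several variables.

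We give a short, self-contained proof. The key observation is that a pool of power $m$ that turns insightful moves its relative revenue toward $4m-1$, whatever the others play. Each incentive is then a positive combination of linear terms, and the theorem follows from the ordering of the pools by size. We also reprove, by exchanging the roles of two pools, the other theorem of that paper: an insightful pool earns more than a selfish pool of the same power, when this power is strictly between $0$ and $1/2$.
\end{abstract}

\section{Introduction}

In Bitcoin~\cite{nakamoto}, mining pools compete to append blocks to a chain, and a pool is paid for those of its blocks that stay on the longest branch. If everybody follows the protocol, revenue is proportional to mining power. Eyal and Sirer~\cite{ES} showed that a large pool can do better by \emph{selfish mining}, that is, by hiding its blocks and releasing them so as to displace the blocks of others.

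Zhang, Li, Li, Kong and Deng~\cite{ZLLKD} studied how the other pools may respond. In their \emph{insightful mining} strategy, a pool learns through a spy how many blocks a rival hides. It mines openly when the rival takes the lead, and hides its own blocks when it takes the lead itself. Their main theorem describes the equilibria that arise when every pool has this option. The answer is simple: only the two largest pools matter. The proof, however, is a computation that gives little hint of why this should be so.

\begin{center}
\textit{Why does the third largest pool never gain by hiding blocks?\\
And can the equilibria be found by an argument that is easy to check by hand?}
\end{center}

\subsection{Our Contributions}

We give a new proof of the equilibrium characterization \cite[Theorem~4.2]{ZLLKD}, with both directions of all three parts (Theorem~\ref{thm:eq}). Let the mining powers be $m_1\ge\dots\ge m_n>0$. We assume $m_1<1/2$, as the payoff formula of~\cite{ZLLKD} does; the statement can fail at $m_1=1/2$ (Section~\ref{sec:discussion}).

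The proof has one step of substance (Proposition~\ref{prop:sign}). When pool $i$ turns insightful, the expected total reward per round goes up, and the pool's own reward changes by exactly $4m_i-1$ times that increase. It follows that, if $Q$ is the set of the other insightful pools, the gain of pool $i$ has the sign of
\[
(3m_i-1)+\sum_{j\in Q}k_j\,(2m_i+m_j-1)
\]
for certain positive weights $k_j$. For $i\ge3$ every bracket is at most $m_1+m_2+m_3-1\le0$, which answers the first question. For the two largest pools, it is enough to put four brackets in increasing order.

For comparison, the proof in~\cite{ZLLKD} solves the balance equations of an infinite Markov chain and then compares the payoffs of profiles with zero, one, two and three insightful pools. For the third pool it obtains a threshold $h(m_1,m_2)$, a quotient of polynomials with eleven and eight terms, and it needs $m_1+m_2+h(m_1,m_2)\ge1$ on a region with curved boundary. For the first two pools it splits into cases at $m_1=0.35$, and uses numerical bounds and monotonicity for a rational function $g$, as well as the inequality $g(g(y))\le y$ on $[1/3,1/2]$. We need none of these steps, and we derive the payoffs from the rules of the game.

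Two further results are not used in the main proof. The same sign formula lists \emph{all} pure equilibria: there are no others unless $m_1=m_2=1/3$ (Proposition~\ref{prop:all}). We also give a short proof of the dominating theorem \cite[Theorem~3.1]{ZLLKD}, which compares a selfish and an insightful pool of equal power in $(0,1/2)$. There a symmetry replaces the analysis of a two-dimensional Markov chain (Theorem~\ref{thm:dom}). A reader interested only in the main theorem can skip Section~\ref{sec:insightful}.

\subsection{Related Work}

The strategy, the game, and the statements of Theorems~\ref{thm:dom} and~\ref{thm:eq} and Corollary~\ref{cor:pure} are due to Zhang et al.~\cite{ZLLKD}. We know of no earlier proof of either theorem other than theirs. The threshold $1/3$ for a single attacker that receives no help in ties goes back to Eyal and Sirer~\cite{ES}.

Two of our tools are borrowed. Grunspan and P\'erez-Marco~\cite{GP1,GP2} analyzed a single selfish miner through independent attack cycles, without stationary distributions. In particular, \cite{GP2} computes the expected growth of the chain per cycle and finds the attacker's reward by subtracting the reward of the others. We do the same for each pool. Comparing a ratio $R/L$ with a number $\rho$ through the linear quantity $\rho L-R$ is a standard device, applied to selfish mining by Sapirshtein, Sompolinsky and Zohar~\cite{SSZ}. What we add is the choice $\rho=4m_i-1$, which makes this quantity independent of the strategy of pool $i$, and the resulting sign formula.

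Other mining games have been studied by Kiayias et al.~\cite{KKKT}, under complete information, and by Marmolejo-Coss\'io et al.~\cite{MBSK}, for several attackers whose private chains have length at most two. We use no results about those games.

\section{Preliminaries}

\subsection{Rounds and Relative Revenue}\label{sec:rounds}

Blocks are found one at a time. The finders are independent, and each pool is the finder with probability equal to its mining power. A block pays one unit to its finder if it ends up on the main chain. The \emph{relative revenue} $\RREV_i$ of pool $i$ is the expectation of the limit inferior, over time, of its share of all rewards credited so far.

A \emph{round} starts when all pools agree on the chain and nothing is hidden, and it lasts until this is next the case. The process starts afresh in each round. Suppose that rounds end almost surely, and let $\ER_i$ be the expected reward of pool $i$ in one round. During round $t+1$, the accumulated reward of pool $i$ lies between its totals over $t$ and over $t+1$ rounds. Divided by $t$, it therefore tends to $\ER_i$ almost surely, by the strong law of large numbers. Hence
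\begin{equation}\label{eq:ratio}
\RREV_i=\frac{\ER_i}{L},\qquad\text{where } L:=\sum_j \ER_j,
\end{equation}
provided that $L$ is finite. If exactly one $\ER_i$ is infinite, the same argument gives relative revenue $1$ to that pool and $0$ to the others.

\subsection{Selfish Mining}\label{sec:race}

Both selfish and insightful mining lead to the following \emph{race}. A pool of power $p<1/2$ has found and hidden the first two blocks of a round. It keeps extending its own branch, while all other pools extend one rival branch. When its lead falls to one, it publishes everything and is paid for all its blocks. The others get nothing, and the round ends.

The expected reward from a race is well known (see~\cite{GP2}). To derive it, recall Wald's identity: $\E[X_1+\dots+X_\tau]=\E[X_1]\,\E[\tau]$ for bounded i.i.d.\ variables $X_t$ and a stopping time $\tau$ of finite mean. The lead is a $\pm1$ random walk with drift $-(1-2p)$. Let $\tau$ be the number of steps it takes to fall by one. Applied to $\min(\tau,t)$, the identity gives $(1-2p)\,\E[\min(\tau,t)]\le1$ for all $t$, so $\tau$ has finite mean. Applied to $\tau$, it gives $\E[\tau]=1/(1-2p)$, and it shows that the pool finds $p\,\E[\tau]$ further blocks on average. Thus the expected reward from a race is
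\begin{equation}\label{eq:race}
2+\frac{p}{1-2p}.
\end{equation}

\section{Insightful Mining Strategy}\label{sec:insightful}

\subsection{Model and Strategy}

In this section there are three pools: a selfish pool $SM$ of power $\alpha$, an insightful pool $IM$ of power $\beta$, and an honest pool of power $1-\alpha-\beta$. We record the successive finders as an infinite word in the letters $S$, $I$, $H$. The rules of \cite[Section~3.1 and Table~1]{ZLLKD} can be grouped by how a round begins.

\smallskip
\textit{Case 1: $H$.} The honest pool is paid for its block, and the round ends.

\textit{Case 2: $SS$.} The selfish pool runs the race of Section~\ref{sec:race}.

\textit{Case 3: $II$.} The insightful pool hides its blocks and tracks its lead over the longest rival branch, public or hidden. This lead rises by one at each $I$ and falls by one at each $S$. At an $H$ it falls by one or stays the same, because the honest pool may be trailing a hidden selfish branch. When the lead reaches one, the round ends; the insightful pool has then earned all its blocks and the others nothing. The reward is credited along the way, one unit at each fall of the lead and two at the final fall. Such a round need not end.

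\textit{Case 4: $SI$, $IS$, $SH$ or $IH$.} The two blocks are published and form a tie. The third block ends the round, and it is paid together with the block that it extends. The selfish and the insightful pool each mine on their own block if they have one. After $SH$, the insightful pool mines on the honest block. All remaining choices between the two blocks are uniform, including every choice of the honest pool.

\subsection{The Dominating Theorem}

\begin{theorem}[Zhang et al.~\cite{ZLLKD}]\label{thm:dom}
If $0<\alpha=\beta<1/2$, then $\RREV_{IM}>\RREV_{SM}$.
\end{theorem}

\begin{proof}
Suppose first that a round is endless with positive probability. Then almost surely some round is endless, and it belongs to Case~3. In it the insightful pool is credited at each of infinitely many letters $S$, and nobody else is credited. So $\RREV_{IM}=1$ and $\RREV_{SM}=0$.

Otherwise Section~\ref{sec:rounds} applies. The honest pool earns at most two units per round, and $\ER_{SM}$ is finite by~\eqref{eq:race}, so it suffices to show that $\ER_{IM}>\ER_{SM}$.

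Exchanging the letters $S$ and $I$ preserves the distribution of the word. Compare a word that begins with $SS$ to its image, which begins with $II$. Throughout the selfish race, the insightful lead in the image is at least the selfish lead in the original. So the image round lasts at least as long, and it pays $IM$ at least what the original pays $SM$. Cases~2 and~3 together therefore contribute at least as much to $\ER_{IM}$ as to $\ER_{SM}$.

In Case~4 the two pools are equally likely to find the third block. After $SI$ or $IS$, their tied blocks are equally likely to survive. Finally, $SH$ and $IH$ have the same positive probability. After $SH$ the selfish block survives with probability $\alpha+(1-2\alpha)/2=1/2$, whereas after $IH$ the insightful block survives with probability $\alpha+(1-\alpha)/2>1/2$.
\end{proof}

\section{The Mining Game and Equilibria}\label{sec:game}

We now turn to the main theorem. We recall the game in Section~\ref{sec:space}, compute the incentives in Section~\ref{sec:reward}, and read off the equilibria in Section~\ref{sec:char}.

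\subsection{Strategy Space}\label{sec:space}

A \emph{mining game} \cite[Section~4]{ZLLKD} has $n$ pools with powers $1/2>m_1\ge\dots\ge m_n>0$ that sum to $1$. In particular $n\ge3$. Every pool spies on all the others and plays either \textit{RHonest} (refined honest mining) or \textit{Insightful}. We identify a pure profile with its set $Q$ of insightful pools. The payoff of pool $i$ is $\RREV_i(Q)$.

Say that pool $j$ \emph{opens} a round if it finds the first block. If $j\notin Q$, it publishes the block and is paid for it, and the round ends. If $j\in Q$, it hides the block. All other pools, insightful or not, notice this and mine openly on one rival branch for the rest of the round. There are then two possibilities.
\begin{itemize}
\item Pool $j$ also finds the second block. Then it runs the race of Section~\ref{sec:race}.
\item Another pool finds the second block. Then there is a tie, with $j$ mining on its own block and everyone else on the rival block. The third block ends the round, and the two blocks of the winning branch are paid.
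\end{itemize}
Note that the course of a round depends only on the strategy of the pool that opens it.

\subsection{Expected Reward Functions}\label{sec:reward}

For each pool $j$, put $k_j:=m_j(1-m_j)/(1-2m_j)>0$.

\begin{proposition}\label{prop:sign}
In a mining game, let $Q$ be a profile and let $i\notin Q$. Then $\RREV_i(Q\cup\{i\})-\RREV_i(Q)$ is a positive multiple of
\[
D_i(Q):=(3m_i-1)+\sum_{j\in Q}k_j\,(2m_i+m_j-1).
\]
\end{proposition}

\begin{proof}
Let any pool $j$ switch from \textit{RHonest} to \textit{Insightful}, and consider a round that it opens. Before the switch, this round pays one unit, to $j$. After the switch it pays two units in total and, by~\eqref{eq:race}, on average $m_j/(1-2m_j)$ more if $j$ finds the second block. So its expected total payment grows by
\[
1+\frac{m_j^2}{1-2m_j}=\frac{(1-m_j)^2}{1-2m_j}.
\]
A pool $\ell\ne j$ can be paid only for the second or the third block. It is paid for one of these exactly when it finds that block and $j$ does not find the other. So it now expects $2m_\ell(1-m_j)$ from the round.

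Pool $j$ opens a round with probability $m_j$, and the other rounds are unaffected. Whatever the other pools play, the switch therefore changes the quantities in~\eqref{eq:ratio} by
\begin{equation}\label{eq:inc}
\Delta L=k_j(1-m_j),\qquad \Delta \ER_\ell=2m_\ell\,k_j(1-2m_j)\quad(\ell\ne j).
\end{equation}
Since $\sum_{\ell\ne j}m_\ell=1-m_j$, the other pools together gain $2(1-2m_j)\,\Delta L$. This leaves
\[
\Delta \ER_j=(4m_j-1)\,\Delta L.
\]

Now let pool $i$ switch at the profile $Q$. With $L$ and $\ER_i$ evaluated at $Q$, its gain is
\[
\frac{\ER_i+(4m_i-1)\Delta L}{L+\Delta L}-\frac{\ER_i}{L}
=\frac{\Delta L}{L(L+\Delta L)}\,\Bigl[(4m_i-1)L-\ER_i\Bigr].
\]
The factor in front is positive, and the bracket equals $D_i(Q)$. Indeed, at the empty profile $L=1$ and $\ER_i=m_i$, so the bracket is $3m_i-1$. By~\eqref{eq:inc}, each $j\in Q$ adds to it
\[
k_j\bigl[(4m_i-1)(1-m_j)-2m_i(1-2m_j)\bigr]=k_j\,(2m_i+m_j-1).\qedhere
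\]
\end{proof}

Summing these increments recovers the expected rewards of \cite[Proposition~4.1]{ZLLKD}, up to their common normalizing factor. We shall not need the explicit formulas.

\subsection{Equilibria Characterization}\label{sec:char}

\begin{theorem}[Zhang et al.~\cite{ZLLKD}]\label{thm:eq}
Consider a mining game with powers $1/2>m_1\ge\dots\ge m_n>0$, and let
\[
g(y):=\frac{-y^3+2y^2+y-1}{2y^2+4y-3}.
\]
\begin{enumerate}
\item[(1)] The profile $Q=\emptyset$ is a Nash equilibrium exactly when $m_1\le1/3$.
\item[(2)] The profile $Q=\{1\}$ is a Nash equilibrium exactly when $m_1\ge1/3$ and $m_2\le g(m_1)$.
\item[(3)] The profile $Q=\{1,2\}$ is a Nash equilibrium exactly when $m_1\ge1/3$ and $m_2\ge g(m_1)$.
\end{enumerate}
\end{theorem}

The three conditions cover all cases, which gives the corollaries drawn in~\cite{ZLLKD}.

\begin{corollary}\label{cor:pure}
A mining game always has a pure Nash equilibrium with at most two insightful pools. If $m_1\le1/3$, it has one with none.
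\end{corollary}

By Proposition~\ref{prop:sign}, a profile $Q$ is an equilibrium exactly when $D_i(Q)\le0$ for all $i\notin Q$ and $D_i(Q\setminus\{i\})\ge0$ for all $i\in Q$.

\begin{proof}[Proof of Theorem~\ref{thm:eq} (1)]
We have $D_i(\emptyset)=3m_i-1$, which is largest for $i=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq} (2)]
The condition for pool $1$ is $3m_1-1\ge0$. For $i\ge2$, collecting the terms in $m_i$ gives
\begin{equation}\label{eq:g}
D_i(\{1\})=(3+2k_1)\bigl(m_i-g(m_1)\bigr),
\end{equation}
because
\[
\frac{1+k_1(1-m_1)}{3+2k_1}=\frac{(1-2m_1)+m_1(1-m_1)^2}{3(1-2m_1)+2m_1(1-m_1)}=g(m_1).
\]
So the conditions for all $i\ge2$ amount to $m_2\le g(m_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq} (3)]
For $i\ge3$ and any $j$, including $j=i$, we have $2m_i+m_j\le m_3+m_2+m_1\le1$. Hence
\begin{equation}\label{eq:small}
D_i(Q)\le 3m_i-1\le0\qquad\text{for all } i\ge3 \text{ and all } Q\not\ni i,
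\end{equation}
and these pools never gain by turning insightful.

The condition for pool $2$ is $D_2(\{1\})\ge0$, which by~\eqref{eq:g} means $m_2\ge g(m_1)$. It remains to show that this implies both $m_1\ge1/3$ and the condition $D_1(\{2\})\ge0$ for pool $1$. Since $m_2\le m_1$,
\begin{equation}\label{eq:chain}
3m_2-1\;\le\;2m_2+m_1-1\;\le\;2m_1+m_2-1\;\le\;3m_1-1.
\end{equation}
Now $D_2(\{1\})$ is a positive combination of the first two of these numbers, and $D_1(\{2\})$ is a positive combination of the last two. If $D_2(\{1\})\ge0$, the second number is nonnegative, and hence so are the last two. This gives both conclusions.
\end{proof}

This proves the main theorem. The same inequalities show to what extent its list is exhaustive.

\begin{proposition}\label{prop:all}
A mining game has no pure Nash equilibria besides those in Theorem~\ref{thm:eq}, unless $m_1=m_2=1/3$. In that case, $Q$ is an equilibrium exactly when all its members have power $1/3$.
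\end{proposition}

\begin{proof}
By~\eqref{eq:small}, a pool $i\ge3$ with $m_i<1/3$ always strictly prefers \textit{RHonest}. Also, $D_i(Q)=0$ whenever $i$ and all members of $Q$ have power $1/3$. These two facts settle the case $m_1=m_2=1/3$. In every other case $m_3<1/3$, so only $Q=\{2\}$ has to be excluded. If it were an equilibrium, then $3m_2-1\ge0$ and $D_1(\{2\})\le0$. All four numbers in~\eqref{eq:chain} would then vanish, giving $m_1=m_2=1/3$.
\end{proof}

In particular, $(1/3,1/3,1/3)$ is the only mining game that has a pure equilibrium with more than two insightful pools.

\section{Discussion}\label{sec:discussion}

Proposition~\ref{prop:sign} explains the function $g$. The power above which a pool profits from insightful mining is a weighted average of $1/3$, with weight $3$, and of the numbers $(1-m_j)/2$, with weights $2k_j$, where $j$ runs over the other insightful pools. Thus $g(m_1)$ lies between $1/3$ and $(1-m_1)/2$. To profit, a pool must hold more than a third of all the power, or more than half of the power outside some rival. The third largest pool can do neither.

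The assumption $m_1<1/2$ is not written in the statement of \cite[Theorem~4.2]{ZLLKD}, but the stationary distribution and the payoff formula used there require it. It cannot be dropped. Take the powers $(0.5,0.3,0.2)$. A race of pool $1$ is then a symmetric random walk, which ends almost surely but has infinite expected length. By Section~\ref{sec:rounds}, an insightful pool $1$ has relative revenue $1$ whatever the others play. So $\{1\}$ is an equilibrium, although $m_2>g(1/2)=1/4$.

Finally, the value $4m_i-1$ depends on the rule that all other pools side against the hiding pool in a tie. We have not examined whether other tie-breaking rules, or larger strategy spaces, admit an equally simple description.

\end{document}
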